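\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{Co}[Tm]{Corollary}
\newtheorem{Ex}[Tm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newenvironment{pf}{\par\noindent{\bf Proof}\ \ }{\hfill$\Box$\par\medskip}

\title{Random sampling stability in weighted reproducing kernel subspaces:
the sample size for a general density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\
We study independent random sampling in a subspace of $L^p_\nu(\R^d)$, $1\le p<\infty$, that is reproduced by a kernel with weighted off-diagonal decay of order $\alpha>d$. The kernel need not be continuous, symmetric or idempotent. Let the sampling density have infimum $\rho_k>0$ on the $k$-th unit cell of a cube. We prove that the density-weighted sampling inequality and the unweighted lower sampling inequality hold with relative error $\eps$, for all signals having a fraction at least $1-\delta$ of their energy in the cube, outside an event of probability at most $8\sum_k\exp(-c\eps^2(1-\delta)n\rho_k)$. For the density-weighted inequality we also bound the failure probability from below by a sum of the same form, provided that the space has a concentrated signal at every location, the density varies by a bounded factor on unit scales, the cube is large and $\eps$ is small. For fixed $\delta$ and high confidence, this determines the sample size up to constant factors for each such space and density.

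\medskip
\noindent{\bf MR Subject Classification:} 94A20, 46E30, 60E15.

\section{Introduction}

Sampling positions that are chosen at random occur in learning theory, compressed sensing and numerical approximation. Finitely many samples cannot control an infinite dimensional space, so one asks for stability on the signals whose energy lies, up to a fraction $\delta$, in a cube $C_R=[-R,R]^d$. This question has been treated for bandlimited signals \cite{BG1,BG2}, shift-invariant spaces \cite{FX} and reproducing kernel spaces \cite{JZL,LSX,PS1,PS2,RS}.

Jiang, Zhang and Li \cite{JZL} considered weighted reproducing kernel spaces and a general density $\rho$ on $\R^d$. Write $c_\rho$ for the essential infimum of $\rho$ on $C_R$ and $C_\rho$ for its essential supremum on $\R^d$. For $c_\rho>0$ and $C_\rho<\infty$, their main theorem gives a sampling inequality for $n$ samples with probability at least
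\begin{equation}\label{old}
1-A\exp\Big(-B\frac{\gamma^2nc_\rho^2}{12C_\rho+2\gamma c_\rho}\Big).
\end{equation}
Here $\gamma$ is at most a constant multiple of $1-\delta$, and $\ln A$ is of order $N^d$, where the truncation level $N$ depends on a cube that is assumed to contain all the samples.

Better bounds are known for uniformly distributed samples. For $p=2$ and small $\delta$, $O(R^d\ln R)$ samples suffice in bandlimited and shift-invariant spaces \cite{BG2,FX}. Li, Sun and Xian \cite{LSX} reached this order for H\"older continuous kernels, with samples weighted by the volumes of their Voronoi cells. Raj and Sivananthan \cite{RS} reached it in Orlicz spaces under an oscillation condition. Patel and Sivananthan \cite{PS2} removed the regularity condition on the kernel at the price of $O(R^d\ln^3R)$ samples. The strongest general results that we know concern an $N$-dimensional space of functions on a probability space. Dai and Kosov \cite{DK} showed that $CH\eps^{-2}\ln(2N)$ samples discretize the $L^p$ norm with relative error $\eps$ if $1\le p\le2$ and $\|f\|_\infty^2\le H\|f\|_2^2$. For $p>2$ and $\|f\|_\infty^p\le H\|f\|_p^p$, Dai, Kosov and Murasko \cite{DKM} obtained $C_pH(\eps^{-p}+\eps^{-2}\ln(2N))$, and proved that the term $\eps^{-p}$ cannot be dropped in general. These two bounds see the distribution only through the worst-case constant $H$.

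In this paper we find the sample size as a function of the whole density. We first fix the setting. Let $\omega$ be a continuous, symmetric, positive and submultiplicative weight, and let $\nu$ be a positive continuous weight with $\nu(x+y)\le C_0\omega(x)\nu(y)$. For $1\le p<\infty$, the space $L^p_\nu(\R^d)$ consists of the real functions with $\|f\|_{L^p_\nu}=\|f\nu\|_{L^p}<\infty$. We use the maximum norm $|\cdot|$ on $\R^d$, and all cubes are parallel to the axes. Our standing assumption is that $K$ is a real Borel function with
\begin{equation}\label{K}
|K(x,y)|\,\omega(x-y)\le\frac{\widetilde C}{(1+|x-y|)^{\alpha}},\qquad \alpha>d .
\end{equation}
The operator $Tf(x)=\int K(x,y)f(y)dy$ is then bounded on $L^p_\nu(\R^d)$. For $R>0$ and $0<\delta<1$, put
\begin{align*}
V_{K,p}&=\{f\in L^p_\nu(\R^d):Tf=f\},\\
V_{K,p}(R,\delta)&=\big\{f\in V_{K,p}:\|f\|^p_{L^p_\nu(C_R)}\ge(1-\delta)\|f\|^p_{L^p_\nu(\R^d)}\big\}.
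\end{align*}
Point values are defined by $f(x)=Tf(x)$, an integral that converges for every $x$. If $T^2=T$, then $V_{K,p}$ is the range of $T$, as in the model of Nashed and Sun \cite{NS}. In \cite{JZL} it is assumed that $T^2=T$, that the modulus of continuity of $K$ tends to zero in a Wiener-type norm, and that
\begin{equation}\label{Kold}
|K(x,y)|\,\omega(x-y)\le\frac{\widetilde C}{(1+\|x\|_1+\|y\|_1)^{\alpha}},\qquad \alpha>d .
\end{equation}
We need neither of the first two conditions. The third implies \eqref{K}, but it also forces decay along the diagonal, which excludes every nonzero shift-invariant kernel.

Let $Q_k=k+[0,1)^d$, let $\Lambda_R$ be the set of $k\in\Z^d$ for which $Q_k\cap C_R$ has positive measure, and put
\[
\rho_k=\essinf_{x\in Q_k\cap C_R}\rho(x),\quad k\in\Lambda_R,\qquad\text{so that } c_\rho=\min_{k}\rho_k .
\]
Assuming \eqref{K} and $c_\rho>0$, Theorem \ref{main} shows that the density-weighted inequality
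\begin{equation}\label{W}
(1-\eps)\|f\|^p_{L^p_\nu(C_R)}\le\frac1n\sum_{j:\,x_j\in C_R}\frac{|f(x_j)\nu(x_j)|^p}{\rho(x_j)}\le(1+\eps)\|f\|^p_{L^p_\nu(C_R)}
\end{equation}
and the left half of the unweighted inequality
\begin{equation}\label{U}
(1-\eps)(1-\delta)c_\rho n\|f\|^p_{L^p_\nu(\R^d)}\le\sum_{j=1}^n|f(x_j)\nu(x_j)|^p\le(1+\eps)C_\rho n\|f\|^p_{L^p_\nu(\R^d)}
\end{equation}
hold on all of $V_{K,p}(R,\delta)$ with probability at least
\begin{equation}\label{P}
1-8\sum_{k\in\Lambda_R}\exp\big(-c\,\eps^2(1-\delta)\,n\rho_k\big).
\end{equation}
The right half of \eqref{U} has an estimate of its own when $C_\rho<\infty$. Under the stronger condition \eqref{Kold}, both halves hold with probability at least $1-C\exp(-c\eps^2(1-\delta)nc_\rho)$. Compared with \eqref{old}, the factor $A$ has become a constant, the exponent is linear in $1-\delta$, and the loss $c_\rho/C_\rho$ has disappeared. The samples may lie anywhere in $\R^d$.

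The sum in \eqref{P} is the right quantity. Suppose that the space has a concentrated signal at every location and that $\rho$ varies by a bounded factor on unit scales. For fixed $\delta$, large $R$ and small $\eps$ and $\eta$, we prove that the least sample size giving \eqref{W} with probability $1-\eta$ is comparable to
\[
\eps^{-2}\max_i\frac{\ln(2i/\eta)}{\rho_{(i)}},
\]
where $\rho_{(1)}\le\rho_{(2)}\le\cdots$ are the numbers $\rho_k$ in increasing order. For the uniform density and fixed $\eps,\eta$ this is the familiar order $R^d\ln R$, which we do not claim as new. The new points are the dependence on the profile of $\rho$, which can remove the logarithm of $R$ altogether, the absence of a term $\eps^{-p}$ for $p>2$, and a matching lower bound for each individual space and density. We do not treat the metric spaces and groups of \cite{LSX,RS}.

Instead of using one finite dimensional approximation, the proof cuts $|f|^p$ into layers indexed by dyadic cubes, and treats lower layers on larger cubes. Slicing by height in sampling discretization goes back to Bourgain, Lindenstrauss and Milman \cite{BLM}, and is also used in \cite{PS2}. The feature added here is the link between height and spatial scale. For $p=2$, a related bound that is sensitive to unequal weights is van Handel's dimension-free form of Rudelson's inequality \cite{vH}. Symmetrization and contraction are classical \cite{LT}. Our lower bound uses the second moment method for mixtures from hypothesis testing \cite{IS}.

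Section 2 approximates $V_{K,p}$ on each dyadic cube. Section 3 estimates local covering numbers and defines the layers. Section 4 proves the sampling inequalities, starting with one for an arbitrary probability measure. Section 5 contains the lower bounds.

\section{Approximation to $V_{K,p}$ on dyadic cubes}

In this section we show that, on a cube of side $L$, the space $V_{K,p}$ is close to a space whose dimension is only slightly larger than $L^d$.

The map $f\mapsto f\nu$ is an isometry from $V_{K,p}$ onto the unweighted space with kernel $\nu(x)K(x,y)/\nu(y)$. Since $\nu(x)\le C_0\omega(x-y)\nu(y)$, we assume in all lemmas and proofs that
\[
\nu=1,\qquad |K(x,y)|\le\kappa(1+|x-y|)^{-\alpha},\qquad\kappa=C_0\widetilde C ,
\]
and we write $\|f\|=\|f\|_{L^p(\R^d)}$. The positive constants $c,C,A_1,A_2,\dots$ depend only on $d,p,\alpha,\kappa$, and $c,C$ may change from line to line. Fix
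\[
h=\frac{\alpha-d}4,\qquad\beta=d+3h,\qquad q=\frac{p\alpha}{\beta}>p,\qquad \ell=\lceil\alpha\rceil,\qquad a=2^{-\ell}.
\]
For an integer $s\ge0$, let $\D_s=\{2^sQ_k:k\in\Z^d\}$. For $B\in\D_s$ we always write $L=2^s$. We denote by $\widehat B$ the cube of $\D_{s+1}$ that contains $B$, and set
\[
e_B(y)=(L+\dist(y,B))^{-\alpha}.
\]
Note that $\int e_B\le CL^{d-\alpha}\le C$.

\begin{Lm}\label{amalgam}
For $f\in V_{K,p}$, the numbers $M_k(f)=\sup_{Q_k}|f|$ satisfy $\sum_{k\in\Z^d}M_k(f)^p\le A_1\|f\|^p$.
\end{Lm}
\begin{pf}
Since $f=Tf$, we have $M_k(f)\le C\int(1+|k-y|)^{-\alpha}|f(y)|dy$. By H\"older's inequality, $M_k(f)^p\le C\int(1+|k-y|)^{-\alpha}|f(y)|^pdy$. Now sum over $k$.
\end{pf}

\begin{Lm}\label{approx}
For each $B\in\D_s$ there are a linear space $U_B$ of bounded functions on $B$ and an operator $E_Bf(x)=\int_{\R^d}E_B(x,y)f(y)dy$, $x\in B$, such that
\[
\dim U_B\le CL^{d+h},\qquad|E_B(x,y)|\le Ce_B(y),
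\]
and $f|_B-E_Bf\in U_B$ for all $f\in V_{K,p}$.
\end{Lm}
\begin{pf}
Write $T=T_0+T_1$, where $T_0$ has kernel $K_0(x,y)=K(x,y)\one_{\{|x-y|\le L\}}$. With $g(z)=(L+|z|)^{-\alpha}$, the kernel of $T_1$ is bounded in modulus by $Cg(x-y)$. Moreover,
\begin{equation}\label{conv}
\int(1+|z|)^{-\alpha}g(x-z)dz\le Cg(x).
\end{equation}
Indeed, $g(x-z)\le2^\alpha g(x)$ if $|z|\le(L+|x|)/2$. For all other $z$ we have $(1+|z|)^{-\alpha}\le2^\alpha g(x)$, and $\int g\le C$.

Let $m=\lceil2\alpha/h\rceil$. Iterating $f=T_0f+T_1f$ gives, at every point,
\begin{equation}\label{iter}
f=T_0^{m+2}f+\sum_{i=0}^{m+1}T_0^iT_1f .
\end{equation}
By \eqref{conv}, the kernel of $\sum_iT_0^iT_1$ is bounded in modulus by $Cg(x-y)$, and hence by $Ce_B(y)$ if $x\in B$.

Let $B^*=\{y:\dist(y,B)\le(m+2)L\}$, and let $T_*$ be the operator on $L^2(B^*)$ with kernel $K_0$. The square of its Hilbert--Schmidt norm is at most $CL^d$, so at most $CL^{d+h}$ of its singular values exceed $L^{-h/2}$. Thus $T_*=F+G$, where $F$ has rank at most $CL^{d+h}$ and $G$ has operator norm at most $L^{-h/2}$. The operator
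\[
F_m=T_*^m-G^m=\sum_{i=0}^{m-1}T_*^iFG^{m-1-i}
\]
also has rank at most $CL^{d+h}$. Since $f$ is bounded and $K_0(x,y)=0$ for $|x-y|>L$, we have for $x\in B$
\begin{align*}
T_0^{m+2}f(x)&=\langle K_0(x,\cdot),T_*^{m+1}f\rangle\\
&=\langle K_0(x,\cdot),F_mT_*f\rangle+\int_{B^*}\langle K_0(x,\cdot),G^mK_0(\cdot,y)\rangle f(y)dy,
\end{align*}
with inner products in $L^2(B^*)$. The $L^2$ norms of $K_0(x,\cdot)$ and $K_0(\cdot,y)$ are at most $C$. Therefore the last kernel is at most $CL^{-mh/2}\le CL^{-\alpha}\le Ce_B(y)$ in modulus for $y\in B^*$. Let $E_B$ be the sum of this integral operator and the operator $\sum_iT_0^iT_1$ from \eqref{iter}. Let $U_B$ consist of the functions $x\mapsto\langle K_0(x,\cdot),u\rangle$ with $u$ in the range of $F_m$. These have the stated properties.
\end{pf}

We measure the size of a signal near $B$ by
\[
v_B(f)=A_2\Big(\int_{\R^d}e_B(y)|f(y)|^qdy\Big)^{1/q}.
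\]
This is a norm on $V_{K,p}$, because $e_B$ is positive and integrable and the signals are bounded.

\begin{Lm}\label{size}
The constant $A_2$ can be chosen so that, for all $f\in V_{K,p}$, $s\ge0$ and $B\in\D_s$:
\begin{enumerate}
\item[(1)] $\sup_B|E_Bf|\le\frac a8v_B(f)$, and $\sup_B|f|\le v_B(f)$ if $s=0$;
\item[(2)] $a\,v_B(f)\le v_{\widehat B}(f)\le v_B(f)$;
\item[(3)] $\sum_{B\in\D_s}v_B(f)^p\le CL^{-d-3h}\|f\|^p$.
\end{enumerate}
\end{Lm}
\begin{pf}
(1) Both suprema are at most $C\int e_B|f|\le C(\int e_B|f|^q)^{1/q}$, so it suffices to take $A_2$ large.

(2) From $\dist(y,\widehat B)\le\dist(y,B)\le\dist(y,\widehat B)+L$ we get $2^{-\alpha}e_B\le e_{\widehat B}\le e_B$.

(3) We have $\int e_B|f|^q\le C\sum_ke_B(k)M_k(f)^q$. Since $p/q<1$ and $\alpha p/q=\beta$, it follows that
\[
v_B(f)^p\le C\sum_k(L+\dist(k,B))^{-\beta}M_k(f)^p .
\]
As $\beta>d$, we have $\sum_{B\in\D_s}(L+\dist(k,B))^{-\beta}\le CL^{-\beta}$ for every $k$. Lemma \ref{amalgam} completes the proof.
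\end{pf}

\section{Covering number for the local unit balls}

In this section we cover the set $V_B^*=\{f\in V_{K,p}:v_B(f)\le1\}$ in the uniform norm on $B$. A single, fixed covering radius will be enough.

\begin{Lm}\label{cover}
For $B\in\D_s$, the set $V_B^*$ can be divided into at most $\exp(CL^{d+2h})$ classes such that $\sup_B|f-g|\le a/2$ whenever $f$ and $g$ belong to the same class.
\end{Lm}
\begin{pf}
Let $f\in V_B^*$. By Lemma \ref{size}(1) and (2), $\sup_B|f|\le a^{-s}=L^\ell$. Hence $f|_B-E_Bf$ lies in the ball of radius $2L^\ell$ of $U_B$, equipped with the uniform norm. By the usual comparison of volumes, a ball of radius $r$ in a normed space of dimension $N$ is covered by at most $(1+2r/r')^N$ balls of radius $r'$. Our ball is therefore covered by at most
\[
(1+32L^\ell/a)^{\dim U_B}\le\exp(CL^{d+2h})
\]
balls of radius $a/8$. Classify $f$ by the first of these balls that contains $f|_B-E_Bf$. For $f,g$ in the same class, Lemma \ref{size}(1) gives $\sup_B|f-g|\le a/4+a/8+a/8$.
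\end{pf}

We now define the layers to which this covering will be applied. For $0\ne f\in V_{K,p}$, let $u_B=u_B(f)$ be the least number $2^i$, $i\in\Z$, with $2^i\ge v_B(f)$. Lemma \ref{size} gives
\begin{equation}\label{u}
\frac{u_{\widehat B}}{u_B}\in\{1,2^{-1},\dots,2^{-\ell}\},\qquad\sum_{B\in\D_s}u_B^p\le CL^{-d-3h}\|f\|^p .
\end{equation}
Put
\[
\Phi_Bf(x)=\one_B(x)\Big(\min\{|f(x)|,u_B\}^p-\min\{|f(x)|,u_{\widehat B}\}^p\Big).
\]

\begin{Lm}\label{layers}
For $0\ne f\in V_{K,p}$ and every $x\in\R^d$, we have $|f(x)|^p=\sum_{s\ge0}\sum_{B\in\D_s}\Phi_Bf(x)$.
\end{Lm}
\begin{pf}
Let $B_s\in\D_s$ contain $x$. The series telescopes along $B_0\subset B_1\subset\cdots$. We have $u_{B_0}\ge|f(x)|$ by Lemma \ref{size}(1), and $u_{B_s}\to0$ by \eqref{u}.
\end{pf}

\section{Random sampling inequality of $V_{K,p}(R,\delta)$}

We first keep the points fixed and attach random signs to them. Let $\zeta_1,\dots,\zeta_n$ be independent and uniformly distributed on $\{-1,1\}$. We use three standard facts.

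\begin{Lm}\label{tools}
\begin{enumerate}
\item[(1)] {\rm(Contraction, \cite[Theorem 4.12]{LT})} If $\mathcal T\subset\R^n$ is bounded and the functions $\psi_j:\R\to\R$ are $p$-Lipschitz with $\psi_j(0)=0$, then
\[
\E\sup_{z\in\mathcal T}\Big|\sum_j\zeta_j\psi_j(z_j)\Big|\le2p\,\E\sup_{z\in\mathcal T}\Big|\sum_j\zeta_jz_j\Big|.
\]
\item[(2)] {\rm(Khintchine's inequality, \cite[Section 4.1]{LT})} For $1\le r<\infty$ and $z\in\R^n$, we have $(\E|\sum_j\zeta_jz_j|^r)^{1/r}\le C(r)(\sum_jz_j^2)^{1/2}$.
\item[(3)] {\rm(Bounded differences, \cite{McD})} If a change of $\zeta_j$ alone alters $Z=Z(\zeta_1,\dots,\zeta_n)$ by at most $2\theta_j$, then $\Prob\big(Z>\E Z+(2t\sum_j\theta_j^2)^{1/2}\big)\le e^{-t}$ for $t\ge0$.
\end{enumerate}
\end{Lm}

In the next two lemmas, the points $x_1,\dots,x_n\in\R^d$ and the numbers $\theta_1,\dots,\theta_n>0$ are deterministic.

\begin{Lm}\label{local}
Let $B\in\D_s$ and $t\ge0$. With probability at least $1-e^{-t}$, every nonzero $f\in V_{K,p}$ satisfies
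\[
\Big|\sum_j\zeta_j\theta_j\Phi_Bf(x_j)\Big|\le Cu_B^p\Big((L^{d+2h}+t)\sum_{j\in J_B(f)}\theta_j^2\Big)^{1/2},
\]
where $J_B(f)=\{j:x_j\in B,\ |f(x_j)|>au_B/2\}$.
\end{Lm}
\begin{pf}
The inequality is unchanged when $f$ is multiplied by an integer power of $2$, so we only consider signals with $u_B=1$. These belong to $V_B^*$. By \eqref{u}, $\Phi_Bf=\varphi\circ f$ on $B$, where $\varphi$ is one of the $\ell+1$ functions
\[
\varphi(z)=\min\{|z|,1\}^p-\min\{|z|,2^{-i}\}^p,\qquad0\le i\le\ell .
\]
Each of them is $p$-Lipschitz, takes values in $[0,1]$ and vanishes on $[-a,a]$.

Fix such a function $\varphi$, a class $\mathcal C$ from Lemma \ref{cover} and an element $f_0\in\mathcal C$. Put
\[
J=\{j:x_j\in B,\ |f(x_j)|>a\text{ for some }f\in\mathcal C\},\qquad\sigma^2=\sum_{j\in J}\theta_j^2 .
\]
If $f\in\mathcal C$, $x_j\in B$ and $j\notin J$, then $\varphi(f(x_j))=0$. If $f\in\mathcal C$ and $u_B(f)=1$, then $J\subset J_B(f)$, because $\mathcal C$ has diameter at most $a/2$ on $B$. It is therefore enough to bound
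\[
Z=\sup_{f\in\mathcal C}\Big|\sum_{j\in J}\zeta_j\theta_j\varphi(f(x_j))\Big|
\]
in terms of $\sigma$. Lemma \ref{tools}(1), with $\psi_j(z)=\theta_j[\varphi(f_0(x_j)+z/\theta_j)-\varphi(f_0(x_j))]$, yields
\[
\E Z\le\sigma+2p\,\E\sup_{g\in\mathcal C-f_0}\Big|\sum_{j\in J}\zeta_j\theta_jg(x_j)\Big| .
\]
On $B$ write $g=g_1+E_Bg$. Then $g_1\in U_B$ and $\sup_B|g_1|\le a/2+a/4\le1$. The vectors $(\theta_jg_1(x_j))_{j\in J}$ have Euclidean norm at most $\sigma$ and lie in a fixed subspace of dimension at most $\dim U_B$. The orthogonal projection of $(\zeta_j)_{j\in J}$ onto that subspace has mean square norm at most $\dim U_B$. Hence
\[
\E\sup_g\Big|\sum_{j\in J}\zeta_j\theta_jg_1(x_j)\Big|\le\sigma(\dim U_B)^{1/2}.
\]
For the other part, let $q'<\infty$ be the conjugate exponent of $q$, and note that $v_B(g)\le2$. H\"older's inequality for the measure $e_B(y)dy$, followed by Jensen's inequality, Lemma \ref{tools}(2) and Lemma \ref{approx}, gives
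\[
\E\sup_g\Big|\sum_{j\in J}\zeta_j\theta_jE_Bg(x_j)\Big|
\le C\bigg(\int\E\Big|\sum_{j\in J}\zeta_j\theta_j\frac{E_B(x_j,y)}{e_B(y)}\Big|^{q'}e_B(y)dy\bigg)^{1/q'}\le C\sigma .
\]
Thus $\E Z\le C\sigma L^{(d+h)/2}$. By Lemma \ref{tools}(3), $Z\le\E Z+\sigma\sqrt{2t'}$ with probability at least $1-e^{-t'}$. There are at most $\exp(CL^{d+2h})$ pairs $(\varphi,\mathcal C)$. A union bound with $t'=t+CL^{d+2h}$ finishes the proof.
\end{pf}

Call a dyadic cube occupied if it contains some $x_j$. For an occupied $Q\in\D_0$, put
\[
\theta_Q^*=\max_{j:\,x_j\in Q}\theta_j,\qquad\Theta_Q=\sum_{j:\,x_j\in Q}\theta_j .
\]

\begin{Lm}\label{global}
Let $\tau\ge\max_j\theta_j$. With probability at least $1-2\sum_Q\min\{1,\Theta_Q\}e^{-\tau/\theta_Q^*}$, where $Q$ runs over the occupied cubes of $\D_0$, every $f\in V_{K,p}$ satisfies
\begin{equation}\label{rad}
\Big|\sum_j\zeta_j\theta_j|f(x_j)|^p\Big|\le A_3\sqrt\tau\Big(\sum_j\theta_j|f(x_j)|^p+\|f\|^p\Big).
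\end{equation}
\end{Lm}
\begin{pf}
For an occupied $Q\in\D_0$, let $t_Q=(\tau/\theta_Q^*)\max\{1,1/\Theta_Q\}\ge1$. Since $e^{-xy}\le e^{-x}/y$ for $x,y\ge1$, we have
\[
e^{-t_Q}\le\min\{1,\Theta_Q\}e^{-\tau/\theta_Q^*}.
\]
For an occupied $B\in\D_s$, let $t_B$ be the minimum of $t_Q$ over the occupied unit cubes $Q\subset B$, and apply Lemma \ref{local} with $t=t_B+s$. The exceptional events have total probability at most
\[
\sum_{s\ge0}e^{-s}\sum_{\text{occupied }B\in\D_s}e^{-t_B}\le2\sum_Qe^{-t_Q}.
\]

Suppose that none of them occurs, and let $f\ne0$. Put $S=\sum_j\theta_j|f(x_j)|^p$, and let $S_B$ be the part of this sum with $x_j\in B$. If $x_j\in Q\subset B$, then $t_B\theta_j\le\tau(1+1/\Theta_Q)$. Consequently,
\begin{align*}
t_Bu_B^p\sum_{j\in J_B(f)}\theta_j^2
&\le\tau\sum_{j\in J_B(f)}\theta_ju_B^p+\tau u_B^p\sum_{\text{occupied }Q\subset B}\frac1{\Theta_Q}\sum_{j:\,x_j\in Q}\theta_j\\
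&\le\tau\big((2/a)^pS_B+L^du_B^p\big).
\end{align*}
Also $L^{d+2h}+t_B+s\le3L^{d+2h}t_B$. Hence
\[
\Big|\sum_j\zeta_j\theta_j\Phi_Bf(x_j)\Big|\le C\sqrt\tau\,\big(L^{d+2h}u_B^p\big)^{1/2}\big(S_B+L^du_B^p\big)^{1/2},
\]
and this is trivially true for unoccupied $B$. The Cauchy--Schwarz inequality and \eqref{u} now give
\[
\sum_{B\in\D_s}\Big|\sum_j\zeta_j\theta_j\Phi_Bf(x_j)\Big|\le C\sqrt\tau\,2^{-sh/2}\|f\|^{p/2}\big(S+\|f\|^p\big)^{1/2}.
\]
Summing over $s$ and using Lemma \ref{layers}, we obtain \eqref{rad}.
\end{pf}

We turn to random points. The distribution in the next theorem is arbitrary. In particular, it may be singular or have unbounded support.

\begin{Tm}\label{general}
Let $1\le p<\infty$ and let $K$ satisfy \eqref{K}. There is a constant $c>0$, depending only on $d,p,\alpha$ and $C_0\widetilde C$, with the following property. Let $x_1,\dots,x_n$ be independent with a common distribution $\mu$ on $\R^d$. Let $\theta\ge0$ be a Borel function and $0<\eps<1$, and suppose that $\sup\theta\le c\eps^2n$. Put
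\[
S(f)=\frac1n\sum_{j=1}^n\theta(x_j)|f(x_j)\nu(x_j)|^p,\qquad I(f)=\int\theta|f\nu|^pd\mu,\qquad\bar\theta_k=\sup_{Q_k}\theta .
\]
Then
\begin{equation}\label{dev}
|S(f)-I(f)|\le\eps\max\big\{I(f),\|f\|^p_{L^p_\nu(\R^d)}\big\}\qquad\text{for all }f\in V_{K,p},
\end{equation}
except on an event of probability at most
\begin{equation}\label{fail}
8\sum_{k:\,\bar\theta_k>0}\min\Big\{1,\int_{Q_k}\theta\,d\mu\Big\}\exp\big(-c\eps^2n/\bar\theta_k\big).
\end{equation}
\end{Tm}
\begin{pf}
By homogeneity, we only consider signals with $\|f\|=1$. The events below are measurable, since $V_{K,p}$ is separable and, by Lemma \ref{amalgam}, all the quantities involved are continuous in $f$. Put $\eps'=\eps/8$ and $\tau=c\eps^2$, with $c$ so small that $A_3\sqrt\tau\le\eps'$ and $\sqrt{A_1\tau}\le\eps'$. Denote the number \eqref{fail} by $4\eta$.

Take the signs independent of the points, and let $Z(f)=\frac1n\sum_j\zeta_j\theta(x_j)|f(x_j)|^p$. Given the points, apply Lemma \ref{global} with $\theta_j=\theta(x_j)/n$, omitting the indices with $\theta_j=0$. We have $\theta^*_{Q_k}\le\bar\theta_k/n$. With $\Theta_Q=0$ for unoccupied cubes, we also have
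\[
\E\min\{1,\Theta_{Q_k}\}\le\min\{1,\E\Theta_{Q_k}\}=\min\Big\{1,\int_{Q_k}\theta\,d\mu\Big\}.
\]
Therefore $|Z(f)|\le\eps'(S(f)+1)$ for all $f$, with probability at least $1-\eta$.

Let $x_1',\dots,x_n'$ be an independent copy of the sample, and define $S'$ and $Z'$ from it, using the same signs. Exchange $x_j$ and $x_j'$ whenever $\zeta_j=-1$. This preserves the joint distribution of the two samples, leaves $S+S'$ unchanged, and turns $S-S'$ into $Z-Z'$. Hence, with probability at least $1-2\eta$,
\begin{equation}\label{ghost}
|S(f)-S'(f)|\le\eps'(S(f)+S'(f)+2)\qquad\text{for all }f .
\end{equation}

For a fixed $f$, Lemma \ref{amalgam} shows that the variance of $S'(f)$ is at most $A_1\tau I(f)$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{cheb}
|S'(f)-I(f)|\le\sqrt{2A_1\tau I(f)}\le\eps'(I(f)+1).
\end{equation}
If \eqref{ghost} and \eqref{cheb} both hold, then $\Delta=|S(f)-I(f)|$ satisfies
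\[
\Delta\le\eps'\big(\Delta+(2+\eps')(I(f)+1)\big)+\eps'(I(f)+1),
\]
so that $\Delta\le4\eps'(I(f)+1)\le\eps\max\{I(f),1\}$. Thus, whenever $x_1,\dots,x_n$ are such that some $f$ violates \eqref{dev}, the conditional probability that \eqref{ghost} fails is at least $1/2$. It follows that \eqref{dev} fails with probability at most $4\eta$.
\end{pf}

Three choices of $\theta$ give the main result.

\begin{Tm}\label{main}
Let $1\le p<\infty$, $R>0$ and $0<\eps,\delta<1$, and let $K$ satisfy \eqref{K}. Let $x_1,\dots,x_n$ be drawn independently from a density $\rho$ on $\R^d$ with $c_\rho>0$. The following statements hold with constants $c,C>0$ that depend only on $d,p,\alpha$ and $C_0\widetilde C$.
\begin{enumerate}
\item[(1)] With probability at least
\[
1-8\sum_{k\in\Lambda_R}\exp\big(-c\eps^2(1-\delta)n\rho_k\big),
\]
every $f\in V_{K,p}(R,\delta)$ satisfies \eqref{W} and the left inequality in \eqref{U}.
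\item[(2)] If $C_\rho<\infty$, then with probability at least $1-8\max\{1,C_\rho^{-1}\}\exp(-c\eps^2nC_\rho)$, every $f\in V_{K,p}$ satisfies the right inequality in \eqref{U}.
\item[(3)] If $K$ satisfies \eqref{Kold}, then with probability at least $1-C\exp(-c\eps^2(1-\delta)nc_\rho)$, every $f\in V_{K,p}(R,\delta)$ satisfies
\[
\Big|\frac1n\sum_{j=1}^n|f(x_j)\nu(x_j)|^p-\int_{\R^d}|f\nu|^p\rho\,dx\Big|\le\eps\int_{\R^d}|f\nu|^p\rho\,dx .
\]
If $C_\rho<\infty$, this implies both inequalities in \eqref{U}.
\end{enumerate}
\end{Tm}
\begin{pf}
(1) Take $\theta=\one_{C_R}/((1-\delta)\rho)$. After setting $\theta=0$ on a null set, we have $\bar\theta_k\le((1-\delta)\rho_k)^{-1}$ for $k\in\Lambda_R$, and $\bar\theta_k=0$ for the other $k$. If $c\eps^2(1-\delta)nc_\rho<1$, the stated bound is negative and there is nothing to prove. Otherwise Theorem \ref{general} applies. For $f\in V_{K,p}(R,\delta)$,
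\[
I(f)=(1-\delta)^{-1}\|f\|^p_{L^p(C_R)}\ge\|f\|^p,
\]
so \eqref{dev} is exactly \eqref{W}. Almost surely $\rho(x_j)\ge c_\rho$ whenever $x_j\in C_R$. Hence \eqref{W} implies the left inequality in \eqref{U}.

(2) As before, we may assume $c\eps^2nC_\rho\ge1$. Take $\theta=1/C_\rho$. Then $I(f)\le\|f\|^p$ and $\sum_k\int_{Q_k}\theta\,d\mu=1/C_\rho$, and Theorem \ref{general} gives the claim.

(3) After the reduction to $\nu=1$, we have $|K(x,y)|\le\kappa(1+|x|+|y|)^{-\alpha}$. With $\psi(x)=(1+|x|)^h$ it follows that
\[
\psi(x)|K(x,y)|\le\kappa(1+|x-y|)^{-(\alpha-h)},\qquad\alpha-h>d .
\]
By Young's inequality, $\|\psi f\|^p\le A_4\|f\|^p$ for $f\in V_{K,p}$. Thus $\psi f\in V_{K',p}$, where the kernel $K'(x,y)=\psi(x)K(x,y)/\psi(y)$ satisfies \eqref{K} with $\omega=1$ and exponent $\alpha-h$.

Let $\lambda=(1-\delta)c_\rho$ and $\theta=A_4\psi^{-p}/\lambda$, so that $\bar\theta_k\le C(1+|k|)^{-hp}/\lambda$. Put $t=c\eps^2n\lambda$ with $c$ small enough. The case $t<1$ is trivial once $C\ge e$. For $t\ge1$, Theorem \ref{general} applies to $K'$ and $\theta$, with an exceptional probability of at most
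\[
8\sum_{k\in\Z^d}\exp\big(-t(1+|k|)^{hp}\big)\le8e^{-t}\sum_{k\in\Z^d}\exp\big(1-(1+|k|)^{hp}\big)\le Ce^{-t}.
\]
For $f\in V_{K,p}(R,\delta)$ we have $\int|f|^p\rho\ge\lambda\|f\|^p$, and so
\[
I(\psi f)=\frac{A_4}{\lambda}\int|f|^p\rho\ge A_4\|f\|^p\ge\|\psi f\|^p .
\]
Hence \eqref{dev} for $\psi f$ is the asserted inequality.
\end{pf}

\begin{Co}\label{suff}
Under the assumptions of Theorem \ref{main}, let $0<\eta<1$. The conclusion of part (1) holds with probability at least $1-\eta$ if
\begin{equation}\label{n}
n\ge\frac{C}{\eps^2(1-\delta)}\max_{1\le i\le\sharp\Lambda_R}\frac{\ln(2i/\eta)}{\rho_{(i)}} .
\end{equation}
\end{Co}
\begin{pf}
With $C=4/c$, the exceptional probability is at most $8\sum_{i\ge1}(\eta/(2i))^4\le\eta$.
\end{pf}

\section{Lower bound for the sampling size}

In this section we show that the sum in Theorem \ref{main}(1) cannot be replaced by an essentially smaller quantity. The reason is that a small sample cannot detect a slight thinning of the density on one unknown cube, while such a thinning makes the sampling inequality fail with probability bounded away from zero.

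\begin{Lm}\label{tilt}
Let $x_1,\dots,x_n$ be independent with distribution $\mu$, and let $0<b\le1$ and $0<\eps\le b/4$. Let $P_i$ be finitely many disjoint Borel sets with $m_i=\mu(P_i)\le b/2$. Let $\xi_i:\R^d\to[0,H]$ be Borel functions with $\int\xi_id\mu=1$ and $\int_{P_i}\xi_id\mu\ge b$. Then
\[
\Prob\Big(\min_i\frac1n\sum_{j=1}^n\xi_i(x_j)<1-\eps\Big)\ge\frac{b^2}{32}\min\Big\{1,\sum_i\exp\big(-64b^{-2}(n\eps^2+H)m_i\big)\Big\}.
\]
\end{Lm}
\begin{pf}
Call the event on the left $\mathcal E$. Define $\tau\in(0,1]$ and probability densities $g_i$ with respect to $\mu$ by
\[
\tau^2=\min\{1,32b^{-2}(\eps^2+H/n)\},\qquad g_i=\frac{1-\tau\one_{P_i}}{1-\tau m_i}.
\]
Suppose first that the points are drawn from $g_i\mu$. The average $\bar\xi_i=\frac1n\sum_j\xi_i(x_j)$ then has mean at most $(1-\tau b)/(1-\tau b/2)\le1-\tau b/2$ and variance at most $H/n$. If $\tau=1$, Markov's inequality bounds the probability of $\bar\xi_i\ge1-\eps$ by $(1-b/2)/(1-b/4)\le1-b/4$. If $\tau<1$, then $\eps\le\tau b/4$, and Chebyshev's inequality bounds it by $16H/(n\tau^2b^2)\le1/2$. In both cases $\mathcal E$ has probability at least $b/4$. In terms of the original distribution, this says that
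\[
\E[Y_i\one_{\mathcal E}]\ge b/4,\qquad\text{where }Y_i=\prod_{j=1}^ng_i(x_j).
\]
Since $m_i\le1/2$, we have, for $l\ne i$,
\[
\int g_i^2d\mu=1+\frac{\tau^2m_i(1-m_i)}{(1-\tau m_i)^2}\le1+2\tau^2m_i,\qquad
0\le\int g_ig_l\,d\mu=\frac{1-\tau m_i-\tau m_l}{(1-\tau m_i)(1-\tau m_l)}\le1 .
\]
Put $\pi_i=\exp(-2n\tau^2m_i)$, $\Pi=\sum_i\pi_i$ and $Y=\sum_i\pi_iY_i$. Then $\E Y_i^2\le1/\pi_i$ and $\E Y_iY_l\le1$, so $\E Y^2\le\Pi+\Pi^2$. By the Cauchy--Schwarz inequality,
\[
\Prob(\mathcal E)\ge\frac{(\E[Y\one_{\mathcal E}])^2}{\E Y^2}\ge\frac{b^2}{16}\cdot\frac{\Pi}{1+\Pi}\ge\frac{b^2}{32}\min\{1,\Pi\}.
\]
It remains to note that $2n\tau^2\le64b^{-2}(n\eps^2+H)$.
\end{pf}

For a given $\delta$ we impose two further assumptions.
\begin{enumerate}
\item[(A1)] There is $r\ge1$ such that, for every cube $P$ of side $r$, some nonzero $f\in V_{K,p}$ satisfies $\|f\|^p_{L^p_\nu(P)}\ge(1-\delta)\|f\|^p_{L^p_\nu(\R^d)}$.
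\item[(A2)] There is $\Gamma\ge1$ such that $0<\rho(x)\le\Gamma\rho(y)$ for all $x,y\in C_R$ with $|x-y|\le1$.
\end{enumerate}
Assumption (A1) holds for every $\delta$ if $V_{K,p}$ contains all integer translates of a nonzero $g\in L^p_\omega(\R^d)$. Indeed, by moderateness of $\nu$, the fraction of the energy of $g(\cdot-k)$ outside $k+[-t,t]^d$ is at most $C_0^{2p}\int_{|x|>t}|g\omega|^p\big/\int|g/\omega|^p$. This tends to zero as $t\to\infty$, uniformly in $k$.

\begin{Tm}\label{lower}
In addition to the assumptions of Theorem \ref{main}, suppose that (A1) and (A2) hold, that $R\ge2r/(1-\delta)$ and that $\eps\le(1-\delta)/4$. There are constants $c',C'>0$, depending only on $d,p,\alpha,C_0\widetilde C,\delta,r$ and $\Gamma$, such that for every $n$
\[
\Prob\big(\text{some }f\in V_{K,p}(R,\delta)\text{ violates \eqref{W}}\big)\ge c'\min\Big\{1,\sum_{k\in\Lambda_R}\exp(-C'\eps^2n\rho_k)\Big\}.
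\]
Consequently, there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the least $n$ for which \eqref{W} holds on $V_{K,p}(R,\delta)$ with probability at least $1-\eta$ lies between two constant multiples of
\begin{equation}\label{order}
\eps^{-2}\max_{1\le i\le\sharp\Lambda_R}\frac{\ln(2i/\eta)}{\rho_{(i)}} .
\end{equation}
These two constants and $\eta_0$ depend only on the same parameters as $c'$ and $C'$.
\end{Tm}
\begin{pf}
The constants $c',C'$ may change from line to line. Let $b=1-\delta$, $\mu=\rho\,dx$ and $N=\lfloor2R/r\rfloor\ge2/b$. Divide $C_R$ into $N^d$ disjoint cubes $P$ of side $2R/N\in[r,2r]$. By (A1), for each $P$ there is $f_P\in V_{K,p}(R,\delta)$ with
\[
\|f_P\|_{L^p(C_R)}=1,\qquad\int_P|f_P|^p\ge b,\qquad\|f_P\|^p\le1/b .
\]
Put $\xi_P=\one_{C_R}|f_P|^p/\rho$. Then $\int\xi_Pd\mu=1$ and $\int_P\xi_Pd\mu\ge b$. By (A2), $\rho\ge c_\rho/\Gamma$ everywhere on $C_R$, so Lemma \ref{amalgam} gives $\xi_P\le H:=A_1\Gamma/(bc_\rho)$. If $\frac1n\sum_j\xi_P(x_j)<1-\eps$, then $f_P$ violates \eqref{W}.

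Call $P$ light if $\mu(P)\le b/2$. By Lemma \ref{tilt}, the probability in question is at least $\frac{b^2}{32}\min\{1,\Sigma\}$, where
\[
\Sigma=\sum_{P\text{ light}}\exp\big(-64b^{-2}(n\eps^2+H)\mu(P)\big).
\]
Repeated use of (A2) shows that $\mu(P)\le C'\rho_k$ whenever $k\in\Lambda_R$ and $Q_k$ meets $P$. Let $P_0$ be a cube of least mass. It is light, because $\mu(P_0)\le N^{-d}$, and it satisfies $\mu(P_0)\le C'c_\rho$.

If $\eps^2nc_\rho\le1$, the term of $P_0$ alone gives $\Sigma\ge c'$. If $\eps^2nc_\rho>1$, then $H\le C'n\eps^2$. At most $2/b$ cubes are not light, and each of them has mass at least $\mu(P_0)$. Moreover, each $P$ meets at most $(2r+2)^d$ of the cubes $Q_k$. Hence
\[
\Sigma\ge\frac1{1+2/b}\sum_{\text{all }P}\exp(-C'\eps^2n\mu(P))\ge c'\sum_{k\in\Lambda_R}\exp(-C'\eps^2n\rho_k).
\]
This proves the first assertion.

Now fix its constants, with $c'\le1$, and let $\eta\le\eta_0:=(c')^2/2$. If \eqref{W} fails with probability at most $\eta$, then $i\exp(-C'\eps^2n\rho_{(i)})\le\eta/c'$ for every $i$. Therefore
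\[
C'\eps^2n\rho_{(i)}\ge\ln(c'i/\eta)\ge\tfrac12\ln(2i/\eta).
\]
The opposite bound on the least $n$ is Corollary \ref{suff}. Rounding is harmless, since \eqref{order} is at least $1$.
\end{pf}

\begin{Ex}\rm
For the uniform density on $C_R$, the quantity \eqref{order} is comparable to $\eps^{-2}c_\rho^{-1}\ln(R/\eta)$. Now let $R$ be an integer and $\rho(x)=2^{-d}e^{-\|x\|_1}$, which satisfies (A2) with $\Gamma=e^d$. Each $\rho_k$ equals $c_\rho e^l$ for an integer $l\ge0$, and at most $2^d(l+1)^d$ indices satisfy $\rho_k\le c_\rho e^l$. Hence \eqref{order} is comparable to $\eps^{-2}c_\rho^{-1}\ln(2/\eta)$, with no factor $\ln R$.
\end{Ex}

The constants of Theorem \ref{lower} depend on $\delta$. The last example shows that the factor $(1-\delta)^{-1}$ in \eqref{n} cannot be improved within the class \eqref{K}, even for the unweighted inequality.

\begin{Ex}\rm
Let $\nu=\omega=1$ and $K(x,y)=\sum_k\one_{Q_k}(x)\one_{Q_k}(y)$. Let $R=m+1-\delta$ with an integer $m\ge1$, let $\rho$ be uniform on $C_R$, and let $\eps\le1/4$. There are $(2m)^{d-1}\ge R^{d-1}$ unit cubes $Q_k\subset[m,m+1)\times[-m,m)^{d-1}$. For each of them, $\one_{Q_k}\in V_{K,p}(R,\delta)$, and the set $P_k=Q_k\cap C_R$ has mass $(1-\delta)c_\rho\le1/2$. Apply Lemma \ref{tilt} with $b=1$, $H=((1-\delta)c_\rho)^{-1}$ and $\xi_k=H\one_{P_k}$. It shows that the left inequality in \eqref{U} fails for some $\one_{Q_k}$ with probability at least
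\[
\frac1{32}\min\Big\{1,\ e^{-64}R^{d-1}\exp\big(-64\eps^2(1-\delta)nc_\rho\big)\Big\}.
\]
For $d\ge2$ and $\eta$ below an absolute constant, the order $\eps^{-2}(1-\delta)^{-1}R^d\ln(R/\eta)$ given by \eqref{n} is therefore necessary in this example, jointly in $\eps$, $\delta$, $R$ and $\eta$.
\end{Ex}

\end{document}
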